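\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}
\usepackage{hyperref}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\fbox{}\vspace*{1mm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}_{n,k}}

\begin{document}

\title{On the Approximate Controllability of Nonlinear Boolean Networks on Almost All $k$-Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a maximum-matching bound for the number of control nodes of nonlinear Boolean networks (BNs). An XOR edge is an edge along which flipping the input always flips the output. Fix $k$ and $\eps,\delta>0$. We prove that on almost all $k$-regular directed graphs with $n$ nodes, every BN has a set of at most $n-\nu+\eps n$ control nodes that can drive any state to within Hamming distance $\delta n$ of any other. Here $\nu$ is the size of a maximum matching of XOR edges, and the Boolean functions may be chosen after the graph. The term $n-\nu$ is sharp, and for large $k$ the bound is false without the tolerance $\delta n$. Together with a lower bound, this gives a dichotomy: on almost all $k$-regular graphs, a Boolean function of $k$ relevant inputs yields a network that is approximately controllable from a vanishing fraction of its nodes if and only if it has an XOR input. The main tool is a fixed-point theorem. For a fixed in-degree and alphabet, outside a superexponentially small fraction of wirings, every network has a state that is fixed at all but an arbitrarily small fraction of the nodes.
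\end{abstract}

\section{Introduction}\label{section:intro}

Kauffman \cite{Kauffman} proposed Boolean networks (BNs) as a simple description of gene regulation, and they have become a standard tool in systems biology. An intervention can usually reach only a few components of a cell. A basic question in the control theory of BNs is therefore how many nodes must be actuated in order to move a network between arbitrary states.

For real linear systems with generic weights, Liu et al.\ \cite{LSB}, building on Lin \cite{Lin}, answered the corresponding question by counting the nodes left unmatched by a maximum matching. For BNs, several special situations have been studied. Weiss et al.\ characterized controllability for conjunctive networks \cite{Weiss}. Zhu et al.\ determined when the graph alone guarantees controllability \cite{Zhu}. Hou et al.\ considered control nodes chosen for one prescribed pair of states \cite{Hou}. Sun et al.\ obtained bounds under degree constraints for XOR, AND and nested canalizing functions \cite{Sun}, and Fok, Sun, Akutsu and Ching did so for XOR and threshold functions \cite{FSAC}.

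Our starting point is the paper of Fok, Wong and Ching \cite{FWC}. For several values of $k$, they construct $k$-regular XOR networks that need a single control node. They also use a surjectivity argument to show that regular majority networks need a positive fraction of their nodes. This contrast raises the question of which Boolean functions behave like XOR and which behave like majority. The small control-node sets in \cite{Sun,FSAC,FWC} come from linear algebra over $F_2$ or from specially designed graphs. Neither is available for a function such as $x_1\oplus(x_2\wedge x_3)$ on a typical graph. We answer the question for all Boolean functions on almost all regular graphs, when a small fraction of the nodes is allowed to miss the target.

The paper makes three contributions, all for fixed degree and $n\to\infty$. The first is a fixed-point theorem (Theorem \ref{thm:fixed}). For all but a superexponentially small fraction of wirings, \emph{every} choice of local functions over a fixed alphabet has an almost fixed point. The second is a general upper bound (Theorem \ref{thm:upper}). On almost all $k$-regular graphs, every BN is approximately controllable from $n-\nu+\eps n$ nodes, where $\nu$ is the size of a maximum matching of its XOR edges. Nothing is assumed about the nonlinear terms. The third is a general lower bound, which gives the dichotomy (Corollary \ref{cor:dichotomy}): on almost all $k$-regular graphs, a function admits a network that is approximately controllable from a vanishing fraction of nodes precisely when it has an XOR input.

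Our lower bounds also hold for the exact controllability studied in \cite{FWC}. The upper bound does not, and Theorem \ref{thm:exact} shows that its exact version is false for large $k$. We prove that the control signals exist, but give no efficient algorithm for finding them.

Section \ref{section:prelim} fixes the terminology. Section \ref{section:fixed} proves the fixed-point theorem, and Section \ref{section:upper} turns it into the upper bound. Section \ref{section:lower} contains the lower bounds and the dichotomy. Section \ref{section:conclusions} lists some open questions.

\section{Preliminaries}\label{section:prelim}

A BN $B$ on the node set $[n]=\{1,\ldots,n\}$ is given by a map $F=(f_1,\ldots,f_n):\{0,1\}^n\to\{0,1\}^n$. Given a control-node set $U\subseteq[n]$, it evolves by
\begin{align}
x_i(t+1)&=f_i(\mathbf{x}(t)), && i\notin U,\\
x_i(t+1)&=u_i(t)\oplus f_i(\mathbf{x}(t)), && i\in U,
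\end{align}
where the signals $u_i(t)\in\{0,1\}$ are free. The dependency graph has an edge $j\to i$ when $f_i$ depends on $x_j$. We say that $B$ is a BN \emph{on} a directed graph $G$ if its dependency graph is a subgraph of $G$.

\begin{definition}
A set $U$ renders $B$ controllable with tolerance $r$ if, for all states $\mathbf{a},\mathbf{b}$, some control signals drive $B$ from $\mathbf{a}$ to a state at Hamming distance at most $r$ from $\mathbf{b}$. The least size of such a set is denoted by $\kappa_r(B)$.
\end{definition}

The minimal controllability problem of \cite{FWC} asks for $\kappa_0(B)$. Clearly $\kappa_r(B)\le\kappa_0(B)$.

\begin{definition}
A variable $x_j$ is an XOR input of a Boolean function $f$ if $f=x_j\oplus h$, where $h$ does not depend on $x_j$. An edge $j\to i$ is an XOR edge of $B$ if $x_j$ is an XOR input of $f_i$. An XOR matching is a set of XOR edges with distinct tails and distinct heads. We write $\nu(B)$ for the largest size of an XOR matching, and $z(B)$ for the number of nodes that are not the tail of any XOR edge.
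\end{definition}

We have $z(B)\le n-\nu(B)$, with equality if each $f_i$ has at most one XOR input.

Let $\G$ be the set of directed graphs on $[n]$ with all in-degrees and out-degrees equal to $k$. Loops are allowed and multiple edges are not. A property holds for \emph{almost all} $G\in\G$ if the fraction of graphs having it tends to $1$ as $n\to\infty$, with all other parameters fixed.

\begin{definition}
A wiring of degree $d$ is a list $\sigma=(\sigma_1,\ldots,\sigma_n)$ of rows $\sigma_i\in[n]^d$. A random wiring has $dn$ independent uniform entries. For a vector $x$ indexed by $[n]$ and $e\in[n]^d$, we put $x_e=(x_{e_1},\ldots,x_{e_d})$. A wiring of degree $k$ describes $G\in\G$ if each $\sigma_i$ lists the in-neighbors of $i$.
\end{definition}

We need two standard facts about regular graphs.

\begin{lemma}\label{lemma:regular}
Fix positive integers $k$ and $L$.
\begin{enumerate}
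\item[(a)] For large $n$, the fraction of graphs in $\G$ with a given property is at most $(3\sqrt{k})^n$ times the probability that a random wiring describes such a graph.
\item[(b)] Almost all $G\in\G$ have at most $\sqrt n$ directed cycles of length at most $L$, and at most $\sqrt n$ pairs of nodes with two or more common in-neighbors.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a wiring balanced if each node occurs in it exactly $k$ times. There are $(kn)!/(k!)^n\ge n^{kn}(e\sqrt k)^{-n}$ balanced wirings. The fraction of them with no repetition inside a row tends to $e^{-(k-1)^2/2}$ \cite{ONeil}. These are the wirings that describe graphs in $\G$, and each graph is described $(k!)^n$ times. This gives (a).

In a uniform balanced wiring, any $r$ specified entries take specified values with probability $O(n^{-r})$. A cycle of length $r$ specifies $r$ entries in one of $O(n^r)$ ways, and a pair with two common in-neighbors specifies four entries in one of $O(n^4)$ ways. Both counts thus have bounded expectation, also after conditioning on having no repetition. Markov's inequality gives (b).
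\end{proof}

Logarithms are natural unless a base is shown. We write $D(\cdot\|\cdot)$ for relative entropy, $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information, and $H_2$ for the binary entropy function in bits.

\section{Almost Fixed Points of Randomly Wired Networks}\label{section:fixed}

Throughout this section, a finite alphabet $\Sigma$ and a degree $d\ge1$ are fixed.

\begin{definition}
A wiring $\sigma$ is $\eps$-bad over $\Sigma$ if there are functions $g_1,\ldots,g_n:\Sigma^d\to\Sigma$ such that every $x\in\Sigma^n$ violates more than $\eps n$ of the equations $x_i=g_i(x_{\sigma_i})$.
\end{definition}

We will show that bad wirings are superexponentially rare. There are exponentially many choices of functions, so ordinary concentration inequalities are too weak for a union bound. Instead we take $N$ copies of the system and impose softened versions of the equations one at a time. The total weight drops by at most a factor $e^{O(n)}$, with a constant that \emph{does not depend on $N$}. On a bad wiring it would have to drop by $e^{\Omega(Nn)}$.

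The proof draws on several known ideas. Using many nearly orthogonal replicas to strengthen concentration is an idea of Subag in spin glass theory \cite{Subag}. Removing correlations by conditioning on a few random coordinates is the pinning method of Montanari \cite{Montanari} and of Raghavendra and Tan \cite{RT}. The independence of $N$ comes from the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen \cite{MOS}. Our first lemma rests on the usual moment computation for fixed points of random networks (see, e.g., \cite{MTBD}).

A \emph{kernel} on a finite set $\Omega$ assigns to each $z\in\Omega^d$ a probability distribution $Q(\cdot\mid z)$ on $\Omega$. The kernel $Q^{\otimes\ell}$ on $\Omega^\ell$ applies $Q$ independently in each of the $\ell$ coordinates. For a family $Q=(Q_1,\ldots,Q_n)$ of kernels, put
\begin{equation}
\tr_\sigma(Q)=\sum_{X\in\Omega^n}\prod_{i=1}^nQ_i(X_i\mid X_{\sigma_i}).
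\end{equation}
We call $\sigma$ \emph{tame over $\Omega$} if $\tr_\sigma(Q)\le4^n$ for every family of kernels on $\Omega$.

\begin{lemma}\label{lemma:tame}
Fix $\Omega$ and $C>0$. For large $n$, a random wiring is tame over $\Omega$ with probability at least $1-e^{-Cn}$.
\end{lemma}

\begin{proof}
Fix a family $Q$ and a positive integer $\ell$. Then $\tr_\sigma(Q)^\ell=\tr_\sigma(Q^{\otimes\ell})$. If $X\in(\Omega^\ell)^n$ has empirical distribution $\lambda$, the tuples $X_{\sigma_i}$ are independent with law $\lambda^{\otimes d}$. The term indexed by $X$ therefore has expectation $\prod_iq_{i,\lambda}(X_i)$, where $q_{i,\lambda}=\sum_z\lambda^{\otimes d}(z)Q_i^{\otimes\ell}(\cdot\mid z)$ is a probability distribution. The terms with a given $\lambda$ contribute at most $1$ in total. Hence
\begin{equation}
\E\tr_\sigma(Q)^\ell\le(n+1)^{|\Omega|^\ell},
\qquad
\Pr(\tr_\sigma(Q)>2^n)\le(n+1)^{|\Omega|^\ell}2^{-\ell n}.
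\end{equation}

Given a distribution $p$ on $\Omega$, round its entries up to multiples of $1/|\Omega|$ and normalize. The result $p'$ lies in a fixed finite set and satisfies $p\le2p'$. So every family $Q$ has a rounded family $Q'$ with $\tr_\sigma(Q)\le2^n\tr_\sigma(Q')$. There are at most $e^{C_0n}$ rounded families, where $C_0$ depends only on $\Omega$ and $d$. Choose $\ell$ with $\ell\log2>C_0+C$ and take a union bound.
\end{proof}

\begin{lemma}\label{lemma:reverse}
Let $\pi$ be a distribution on $\Sigma$ with full support, let $0<\eta<1$, and put $s=\eta/2$. For $\varphi:\Sigma^N\to\mathbb{R}$, let $T_\pi\varphi(y)$ be the expectation of $\varphi$ after each coordinate of $y$ is independently resampled from $\pi$ with probability $\eta$. If $\lambda$ is a distribution on $\Sigma^N$ and $\varphi=\lambda/\pi^{\otimes N}$, then
\begin{equation}
\E_{\pi^{\otimes N}}(T_\pi\varphi)^{-s}\le\exp D(\lambda\|\pi^{\otimes N}).
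\end{equation}
\end{lemma}

\begin{proof}
By \cite[Corollary 1.11]{MOS}, $\|T_\pi\varphi\|_q\ge\|\varphi\|_p$ whenever $\varphi>0$, $q<p<1$ and $1-\eta\le(1-p)/(1-q)$. Here $\|\varphi\|_p=(\E_{\pi^{\otimes N}}\varphi^p)^{1/p}$. The choice $p=s$, $q=-s$ is admissible, and the inequality extends to our non-negative $\varphi$ by continuity. It gives $\E_{\pi^{\otimes N}}(T_\pi\varphi)^{-s}\le1/\E_{\pi^{\otimes N}}\varphi^s$. By Jensen's inequality,
\[
\E_{\pi^{\otimes N}}\varphi^s=\E_\lambda\varphi^{s-1}\ge\exp\big(-(1-s)D(\lambda\|\pi^{\otimes N})\big).
\]
The lemma follows.
\end{proof}

Next we record an approximate mean-field solution of the equations, using a bounded amount of information per node. Fix $0<\eta<1$ and $s=\eta/2$. Put $\zeta=\eta/((d+1)|\Sigma|)$. Let $\mathcal{N}$ be a finite set of distributions on $\Sigma$, all with full support, such that every distribution is within total variation distance $\zeta$ of one of them. We write $g[p_1,\ldots,p_d]$ for the law of $g$ at independent inputs with laws $p_1,\ldots,p_d$.

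\begin{definition}
A scheme specifies, for each $i\in[n]$, a function $g_i:\Sigma^d\to\Sigma$ and distributions $\pi_i,\pi_{i,1},\ldots,\pi_{i,d}\in\mathcal{N}$ such that, entrywise,
\begin{equation}\label{eq:scheme}
\pi_i\ge(1-\eta)\,g_i[\pi_{i,1},\ldots,\pi_{i,d}].
\end{equation}
A tuple $e\in[n]^d$ fits $i$ if $\pi_{e_a}=\pi_{i,a}$ for all $a\in[d]$. A wiring fits the scheme if $\sigma_i$ fits $i$ for every $i$.
\end{definition}

There are at most $e^{C_1n}$ schemes, where $C_1$ depends only on $\Sigma$, $d$ and $\eta$.

\begin{lemma}\label{lemma:scheme}
For every wiring $\sigma$ and all functions $g_1,\ldots,g_n$, there is a scheme with these functions that $\sigma$ fits.
\end{lemma}

\begin{proof}
By Brouwer's theorem, there are distributions $p_1,\ldots,p_n$ with
\[
p_i=(1-\eta)\,g_i[p_{\sigma_{i,1}},\ldots,p_{\sigma_{i,d}}]+\eta\cdot\mathrm{Unif}(\Sigma)\qquad(i\in[n]).
\]
Choose $\pi_i\in\mathcal{N}$ within distance $\zeta$ of $p_i$, and put $\pi_{i,a}=\pi_{\sigma_{i,a}}$. Replacing the $p_j$ by the $\pi_j$ changes each entry on the left by at most $\zeta$, and each entry on the right by at most $d\zeta$. Since $(d+1)\zeta=\eta/|\Sigma|$, Eq.~(\ref{eq:scheme}) holds.
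\end{proof}

Fix a scheme. By Eq.~(\ref{eq:scheme}), $\pi_i=(1-\eta)g_i[\pi_{i,1},\ldots,\pi_{i,d}]+\eta r_i$ for a distribution $r_i$. Define kernels on $\Sigma$ by
\begin{equation}
K_i(a\mid z)=(1-\eta)\mathbf{1}[a=g_i(z)]+\eta r_i(a),
\qquad
P_i(a\mid z)=(1-\eta)K_i(a\mid z)+\eta\pi_i(a).
\end{equation}
Then $K_i$ sends $\pi_{i,1}\otimes\cdots\otimes\pi_{i,d}$ to $\pi_i$, and $P_i(g_i(z)\mid z)\ge1-2\eta$.

Fix a positive integer $N$. Put $\Omega=\Sigma^N$, $\Pi_i=\pi_i^{\otimes N}$, $\mathbf{K}_i=K_i^{\otimes N}$ and $\mathbf{P}_i=P_i^{\otimes N}$. Let $\mathcal{X}$ be the set of $X\in\Omega^n$ such that
\[
|\{j:\pi_j=\pi,\ X_j=\omega\}|\le2n\,\pi^{\otimes N}(\omega)\qquad\text{for all }\pi\in\mathcal{N},\ \omega\in\Omega.
\]
If $X\in\mathcal{X}$, at most $(2n)^d\prod_a\pi_{i,a}^{\otimes N}(\omega_a)$ tuples $e$ fit $i$ and satisfy $X_e=(\omega_1,\ldots,\omega_d)$. Consequently, for all $X\in\mathcal{X}$ and $\phi:\Omega\to[0,\infty)$,
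\begin{equation}\label{eq:average}
n^{-d}\sum_{e\text{ fits }i}\ \sum_{y\in\Omega}\mathbf{K}_i(y\mid X_e)\phi(y)\le2^d\,\E_{\Pi_i}\phi.
\end{equation}

For $S\subseteq[n]$, the weight that remains after imposing the equations in $S$ is
\begin{equation}
Z_S=\sum_{X\in\mathcal{X}}\ \prod_{i\in S}\mathbf{P}_i(X_i\mid X_{\sigma_i})\prod_{i\notin S}\Pi_i(X_i).
\end{equation}
By Chebyshev's inequality, $Z_\varnothing\ge1/2$ for all large $n$, uniformly over schemes. We assume this from now on. All summands are positive, so $Z_S>0$. Put $\Delta_S=-\log Z_S$, and let $\mu_S$ be the distribution on $\mathcal{X}$ proportional to the summands.

Let $R$ be a positive integer, which will be chosen in Lemma \ref{lemma:step}. Draw $X$ from $\mu_S$. Independently, draw $\ell$ uniformly from $\{0,\ldots,R-1\}$, and draw independent uniform tuples $e^1,\ldots,e^\ell\in[n]^d$. Put
\[
W=(\ell,e^1,\ldots,e^\ell,X_{e^1},\ldots,X_{e^\ell}).
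\]
Let $\mu_i^W$ be the conditional law of $X_i$ given $W$, and define
\begin{equation}
D_S(i)=\E\,D(\mu_i^W\|\Pi_i).
\end{equation}
For a given scheme, all of these objects depend on $\sigma$ only through the rows indexed by $S$.

The next lemma says that the nodes outside $S$ can be biased only if weight has been lost. The lemma after it bounds the loss in one step by this bias.

\begin{lemma}\label{lemma:bias}
Fix $N$ and $R$. If $n$ is large and $\sigma$ is tame over $\Omega$, then for every scheme and every $S$,
\[
\sum_{i\notin S}D_S(i)\le\Delta_S+2n.
\]
\end{lemma}

\begin{proof}
A value $w$ of $W$ determines an event $A_w\subseteq\mathcal{X}$ that prescribes at most $dR$ coordinates. Apply tameness to the family consisting of $\mathbf{P}_i$ for $i\in S$ and the constant kernels $\mu_i^w$ for $i\notin S$. Keeping only the terms in $A_w$ and using Jensen's inequality, we get
\[
4^n\ge Z_S\,\mu_S(A_w)\,\E\Big[\prod_{i\notin S}\frac{\mu_i^w(X_i)}{\Pi_i(X_i)}\ \Big|\ A_w\Big]
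\ge Z_S\,\mu_S(A_w)\exp\sum_{i\notin S}D(\mu_i^w\|\Pi_i).
\]
Take logarithms and average over $W$. The expectation of $-\log\mu_S(A_W)$ is an average entropy of at most $dR$ coordinates, so it is at most $dR\log|\Omega|$. Finally, $n\log4+dR\log|\Omega|\le2n$ for large $n$.
\end{proof}

\begin{lemma}\label{lemma:step}
There is an $R$, depending only on $\Sigma,d,\eta,N$, with the following property. For every scheme, every $S$ and every $i\notin S$, there is a function $\xi:[n]^d\to[0,\infty)$, depending on $\sigma$ only through the rows indexed by $S$, such that
\begin{equation}\label{eq:moment}
n^{-d}\sum_{e\in[n]^d}\exp(s\xi(e)/2)\le2^{d+1},
\end{equation}
and, whenever $\sigma_i$ fits $i$,
\begin{equation}\label{eq:step}
\Delta_{S\cup\{i\}}\le\Delta_S+D_S(i)/s+\xi(\sigma_i).
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta>0$ be the least entry of any distribution in $\mathcal{N}$. The function $\psi(\omega,z)=\mathbf{P}_i(\omega\mid z)/\Pi_i(\omega)$ takes values in $[\eta^N,\beta^{-N}]$. If $\sigma_i=e$, then
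\begin{equation}\label{eq:ratio}
\Delta_{S\cup\{i\}}-\Delta_S=-\log\E\,\psi(X_i,X_e)\le-\E\log\E[\psi(X_i,X_e)\mid W].
\end{equation}

Put $J(e)=I(X_i;X_e\mid W)$ and $\Lambda=(\eta\beta)^{-N}$. Replace the conditional law of the pair $(X_i,X_e)$ by the product of its two marginals. This changes the last logarithm in Eq.~(\ref{eq:ratio}) by at most $\Lambda$ times the total variation distance between the two laws. By Pinsker's inequality, the average change is at most $\Lambda\sqrt{J(e)}$.

Let $\varphi^W=\mu_i^W/\Pi_i$ and $T=T_{\pi_i}$. Given $(X,W)$, draw $Y_e$ from $\mathbf{K}_i(\cdot\mid X_e)$. The kernel $\mathbf{P}_i$ is $\mathbf{K}_i$ followed by the resampling that defines $T$. Hence the expectation of $\psi$ under the product law is $\E[T\varphi^W(Y_e)\mid W]$. Another use of Jensen's inequality gives
\begin{equation}\label{eq:increment}
\Delta_{S\cup\{i\}}-\Delta_S\le-\E\log T\varphi^W(Y_e)+\Lambda\sqrt{J(e)}
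=\frac{D_S(i)}{s}+A(e)+\Lambda\sqrt{J(e)},
\end{equation}
where
\[
A(e)=\frac1s\,\E\log\phi^W(Y_e),
\qquad
\phi^W=(T\varphi^W)^{-s}\exp\big(-D(\mu_i^W\|\Pi_i)\big).
\]
Lemma \ref{lemma:reverse} shows that $\E_{\Pi_i}\phi^W\le1$ for every value of $W$. The law of $(X,W)$ does not depend on $e$, so we can apply Eq.~(\ref{eq:average}) for each value of $(X,W)$ and obtain
\begin{equation}\label{eq:A}
n^{-d}\sum_{e\text{ fits }i}\exp(sA(e))\le n^{-d}\sum_{e\text{ fits }i}\E\,\phi^W(Y_e)\le2^d.
\end{equation}

For fixed tuples $e^1,\ldots,e^R$, the chain rule gives
\[
\sum_{\ell=0}^{R-1}I(X_i;X_{e^{\ell+1}}\mid X_{e^1},\ldots,X_{e^\ell})\le\log|\Omega|.
\]
Averaging over the tuples yields $n^{-d}\sum_eJ(e)\le(\log|\Omega|)/R$. Since also $0\le J(e)\le\log|\Omega|$, we can choose $R$, depending only on $s$, $\Lambda$ and $|\Omega|$, such that
\begin{equation}\label{eq:J}
n^{-d}\sum_e\exp\big(s\Lambda\sqrt{J(e)}\big)\le2.
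\end{equation}

Set $\xi(e)=\max(A(e),0)+\Lambda\sqrt{J(e)}$ if $e$ fits $i$, and $\xi(e)=0$ otherwise. Eq.~(\ref{eq:step}) follows from Eq.~(\ref{eq:increment}). By Eqs.~(\ref{eq:A}) and (\ref{eq:J}) and the Cauchy--Schwarz inequality, the left side of Eq.~(\ref{eq:moment}) is at most $\sqrt{2(1+2^d)}\le2^{d+1}$.
\end{proof}

\begin{theorem}\label{thm:fixed}
Fix a finite alphabet $\Sigma$, a degree $d$, and numbers $0<\eps<1$ and $C>0$. For all large $n$, a random wiring of degree $d$ is $\eps$-bad over $\Sigma$ with probability at most $e^{-Cn}$.
\end{theorem}

\begin{proof}
We choose the constants in the following order. Put $\eta=\eps/10$, which determines $s$, $\mathcal{N}$ and $C_1$. Choose $M>0$ with $e^{C_1}2^{d+1}e^{-sM/2}\le e^{-C-1}$, and put $M'=e^{1/(s\eta)}(M+3)$. Only now choose $N>M'/(3\eta)$. Take $R$ from Lemma \ref{lemma:step}, let $n$ be large, and put $m=\lfloor(1-\eta)n\rfloor$.

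For each scheme, expose $m$ rows of $\sigma$ as follows. Start with $S_0=\varnothing$. Given $S_t$, let $i_t$ be the least index outside $S_t$ that minimizes $D_{S_t}(i)$. Expose $\sigma_{i_t}$, and put $S_{t+1}=S_t\cup\{i_t\}$. Let $\xi_t$ be the value at $\sigma_{i_t}$ of the function that Lemma \ref{lemma:step} provides for $S_t$ and $i_t$. Both this function and $i_t$ are determined by the rows exposed earlier, and given those rows, $\sigma_{i_t}$ is uniform. Eq.~(\ref{eq:moment}) therefore gives
\[
\E\exp\Big(\frac s2\sum_{t<m}\xi_t\Big)\le2^{(d+1)n}.
\]
By Markov's inequality and a union bound, with probability at least $1-e^{-(C+1)n}$ we have $\sum_t\xi_t\le Mn$ for every scheme. By Lemma \ref{lemma:tame}, $\sigma$ is tame over $\Omega=\Sigma^N$ with probability at least $1-e^{-(C+1)n}$. It suffices to show that a wiring with both properties is not $\eps$-bad.

Suppose that functions $g_1,\ldots,g_n$ witness that it is $\eps$-bad, and take the scheme from Lemma \ref{lemma:scheme}. Put $\theta_t=\Delta_{S_t}+2n$, so that $\theta_0\le3n$. At least $\eta n$ nodes lie outside $S_t$, so Lemma \ref{lemma:bias} gives $0\le D_{S_t}(i_t)\le\theta_t/(\eta n)$. By Eq.~(\ref{eq:step}),
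\begin{equation}\label{eq:gronwall}
\theta_{t+1}\le\Big(1+\frac1{s\eta n}\Big)\theta_t+\xi_t,
\qquad\text{and hence}\qquad
\theta_m\le e^{1/(s\eta)}(3n+Mn)=M'n.
\end{equation}

On the other hand, every $x\in\Sigma^n$ violates at least $\eps n-(n-m)\ge8\eta n$ of the equations indexed by $S_m$. Obtain a kernel $P_i'$ from $P_i$ by doubling $P_i(a\mid z)$ for all $a\ne g_i(z)$ and normalizing. The normalizing constant is at most $1+2\eta$, so
\[
P_i(a\mid z)\le(1+2\eta)\,2^{-\mathbf{1}[a\ne g_i(z)]}P_i'(a\mid z).
\]
Use this in each of the $N$ copies. Then apply tameness to the family consisting of $(P_i')^{\otimes N}$ for $i\in S_m$ and $\Pi_i$ for $i\notin S_m$. We get
\[
Z_{S_m}\le\big((1+2\eta)2^{-8\eta}\big)^{Nn}4^n\le e^{-3\eta Nn+2n}.
\]
Thus $\theta_m\ge3\eta Nn>M'n$, which contradicts Eq.~(\ref{eq:gronwall}).
\end{proof}

\begin{corollary}\label{cor:fixed}
Fix $k$, a finite alphabet $\Sigma$ and $\eps>0$. For almost all $G\in\G$, every map $F:\Sigma^n\to\Sigma^n$ whose dependency graph is contained in $G$ has a state $x$ that differs from $F(x)$ in at most $\eps n$ coordinates.
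\end{corollary}

\begin{proof}
Combine Lemma \ref{lemma:regular}(a) with Theorem \ref{thm:fixed} for $C>\log(3\sqrt k)$.
\end{proof}

\begin{remark}
The maximum over $F$ of the least distance between $x$ and $F(x)$ is Gadouleau's instability of $G$ \cite{Gadouleau}. For two letters it is the hat-guessing parameter of Butler et al.\ \cite{BHKL}. These papers bound it by the size of a minimum feedback vertex set. For large $k$, that size is linear in $n$ on almost all graphs (see the first paragraph of the proof of Theorem \ref{thm:exact}). Corollary \ref{cor:fixed} gives $o(n)$ for each fixed alphabet.
\end{remark}

\section{A General Upper Bound in Terms of XOR Matchings}\label{section:upper}

A path of XOR edges is a shift register with additive disturbances. If the disturbances are known in advance, the path can be controlled from its first node. In a network, however, the signals chosen for one path change the disturbances of the others. A consistent choice for all paths is a fixed point of a network whose letters are trajectories. We first adapt Theorem \ref{thm:fixed} to this situation.

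\begin{definition}
An $L$-segmentation of $G$ is a collection of directed paths of $G$, called segments, which have between $1$ and $L$ nodes each and partition $[n]$. The side inputs of a segment are the tails of all edges that end at one of its nodes and are not edges of the path. A side input may lie in the segment itself.
\end{definition}

\begin{proposition}\label{prop:segments}
Fix $k$, $L$, a finite alphabet $\Sigma$ and $0<\gamma<1$. Almost all $G\in\G$ have the following property. Take any $L$-segmentation, and for each segment $S$ take any function $g_S$ that maps the letters on its side inputs to an element of $\Sigma^S$. Then some $w\in\Sigma^n$ satisfies $w_S=g_S(w)$ for all but at most $\gamma n$ segments.
\end{proposition}

\begin{proof}
Let $\sigma$ be a random wiring of degree $k$. Fix the set of positions in $\sigma$ that are to hold the path edges. There are at most $2^{kn}$ choices. Condition on the entries in these positions, and suppose that they define segments $S_1,\ldots,S_m$ of at most $L$ nodes. Then $n/L\le m\le n$, and the remaining entries are still independent and uniform.

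Put $d=kL$. We define a wiring $\tau$ of degree $d$ on $[m]$. For each remaining entry in a row of $\sigma$ indexed by a node of $S_i$, record in $\tau_i$ the index of the segment containing that entry. Pad $\tau_i$ to length $d$ with independent uniform elements of $[m]$. The entries of $\tau$ are independent, and each takes any given value with probability at most $L/m$. By Theorem \ref{thm:fixed}, for any fixed $C$ and large $n$, the wiring $\tau$ is $\gamma$-bad over $\Sigma^L$ with probability at most
\[
L^{dm}e^{-Cm}\le L^{dn}e^{-Cn/L}.
\]

Encode the letters on a segment as one element of $\Sigma^L$, with constant unused coordinates. The equations $w_S=g_S(w)$ then form a system with wiring $\tau$. The positions of the side inputs within their segments become part of the functions, which are arbitrary in Theorem \ref{thm:fixed}. So if $\sigma$ describes a graph for which the property fails with this segmentation, then $\tau$ is $\gamma$-bad. By Lemma \ref{lemma:regular}(a), the fraction of such graphs is at most $(3\sqrt k\cdot2^kL^de^{-C/L})^n$. This tends to $0$ if $C$ is large enough.
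\end{proof}

\begin{theorem}\label{thm:upper}
Fix $k\ge1$ and $\eps,\delta\in(0,1)$. For almost all $G\in\G$, every BN $B$ on $G$ satisfies
\begin{equation}
\kappa_{\delta n}(B)\le n-\nu(B)+\eps n.
\end{equation}
The control-node set can be read off from any maximum XOR matching, and $\lceil3/\eps\rceil$ time steps suffice for every pair of states.
\end{theorem}

\begin{proof}
Put $L=\lceil3/\eps\rceil$, $\Sigma=\{0,1\}^{L+1}$ and $\gamma=\delta/(L(k+1)^L)$. A letter represents the values of one node at times $0,\ldots,L$. Let $G$ satisfy the conclusions of Proposition \ref{prop:segments} and Lemma \ref{lemma:regular}(b).

A maximum XOR matching partitions $[n]$ into directed cycles and $n-\nu(B)$ directed paths, where a single node counts as a path. There are at most $n/L+\sqrt n$ cycles. Cut each path or cycle with $\ell$ nodes into $\lceil\ell/L\rceil$ segments of at most $L$ nodes. Let $U$ consist of the first nodes of the segments. For large $n$,
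\[
|U|\le\frac nL+(n-\nu(B))+\Big(\frac nL+\sqrt n\Big)\le n-\nu(B)+\eps n.
\]

Fix states $\mathbf{a},\mathbf{b}$, and consider a segment $S=(v_1,\ldots,v_\ell)$. For $j\ge2$ we have $f_{v_j}=x_{v_{j-1}}\oplus h_j$, where $h_j$ depends only on side inputs. Given arbitrary trajectories of the side inputs, let $h_j(t)$ be the resulting value at time $t$. Define trajectories $y_1,\ldots,y_\ell$ by
\[
y_j(0)=a_{v_j}\quad(j\ge1),
\qquad
y_j(t+1)=y_{j-1}(t)\oplus h_j(t)\quad(j\ge2),
\]
with $y_1(1),\ldots,y_1(L)$ still free. Then
\[
y_j(L)=y_1(L-j+1)\oplus\bigoplus_{i=2}^jh_i(L-j+i-1).
\]
The times $L-j+1$ are distinct and positive. We can therefore choose the free values so that $y_j(L)=b_{v_j}$ for all $j$, setting any unused ones to $0$. Let $g_S$ send the trajectories of the side inputs to $(y_1,\ldots,y_\ell)$.

Take $w\in\Sigma^n$ from Proposition \ref{prop:segments}. Let $V_0$ be the union of the segments with $w_S\ne g_S(w)$, so that $|V_0|\le L\gamma n$. For $v\notin V_0$ we have $w_v(0)=a_v$ and $w_v(L)=b_v$. If moreover $v\notin U$, then $w_v(t+1)=f_v(w(t))$ for $0\le t<L$.

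Now run $B$ from $\mathbf{a}$, choosing the signals so that $x_v(t)=w_v(t)$ for $v\in U$ and $1\le t\le L$. Let $V_{t+1}$ consist of $V_t$ and its out-neighbors. By induction, $\mathbf{x}(t)$ agrees with $w(t)$ outside $V_t$. So $\mathbf{x}(L)$ agrees with $\mathbf{b}$ outside $V_L$, and $|V_L|\le(k+1)^LL\gamma n=\delta n$.
\end{proof}

If some of the control nodes may depend on the pair of states, as in \cite{Hou}, the target can be reached exactly.

\begin{corollary}\label{cor:pair}
Fix $k\ge1$ and $0<\eps<1$. For almost all $G\in\G$, every BN $B$ on $G$ and all states $\mathbf{a},\mathbf{b}$, some set of at most $n-\nu(B)+\eps n$ control nodes, depending on $\mathbf{a}$ and $\mathbf{b}$, can drive $B$ from $\mathbf{a}$ exactly to $\mathbf{b}$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:upper} with both parameters equal to $\eps/2$. Add the nodes that miss the target, and flip them in the last step.
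\end{proof}

\section{Lower Bounds and a Dichotomy for Boolean Functions}\label{section:lower}

In this section, we show that the term $n-\nu(B)$ is sharp, prove the dichotomy, and show that the tolerance is needed. We begin with a counting version of the surjectivity condition in \cite[Theorem 4.3]{FWC}.

\begin{lemma}\label{lemma:image}
For every BN $B$ with update rule $F$ and every $0\le\delta\le1/2$,
\[
\kappa_{\delta n}(B)\ge n-\log_2|\im F|-H_2(\delta)n.
\]
\end{lemma}

\begin{proof}
Start from a state in $\im F$. Every reachable state agrees outside $U$ with an element of $\im F$, so at most $2^{|U|}|\im F|$ states are reachable. The balls of radius $\delta n$ around them must cover $\{0,1\}^n$, and each ball has at most $2^{H_2(\delta)n}$ elements.
\end{proof}

\begin{corollary}\label{cor:sharp}
If $B$ is linear over $F_2$, then $\kappa_{\delta n}(B)\ge n-\nu(B)-H_2(\delta)n$ for $0\le\delta\le1/2$.
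\end{corollary}

\begin{proof}
A nonsingular $r\times r$ submatrix of the matrix of $F$ contains an XOR matching of size $r$. Hence $|\im F|\le2^{\nu(B)}$, and Lemma \ref{lemma:image} applies.
\end{proof}

Every set of edges is the set of XOR edges of a linear BN. Thus no bound that depends only on the XOR edges can asymptotically improve on Theorem \ref{thm:upper} as $\eps,\delta\to0$. The next bound applies to nonlinear networks as well. Like the bound for majority in \cite{FWC}, it is obtained by packing disjoint local obstructions.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$ and put $c_k=2^{-k^2}k^{-4}$. For almost all $G\in\G$, every BN $B$ on $G$ and every $0\le\delta\le1/2$,
\begin{equation}
\kappa_{\delta n}(B)\ge c_kz(B)-H_2(\delta)n-\sqrt n.
\end{equation}
\end{theorem}

\begin{proof}
Call a node $j$ good if it is not the tail of an XOR edge and no two of its out-neighbors in $G$ share an in-neighbor other than $j$. By Lemma \ref{lemma:regular}(b), there are at least $z(B)-k\sqrt n$ good nodes.

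Let $N_j$ be the set of in-neighbors of out-neighbors of $j$. Then $j\in N_j$ and $|N_j|\le k^2$. Suppose that $j$ is good. For each out-neighbor $i$ of $j$, some assignment to the other in-neighbors of $i$ makes $f_i$ independent of $x_j$. These assignments concern disjoint sets of nodes. Together with $x_j=1$, they form a pattern on $N_j$. If a state shows this pattern, then changing $x_j$ to $0$ does not change its image under $F$.

Each node lies in at most $k^2$ of the sets $N_j$, so each such set meets at most $k^4$ of them, itself included. We can therefore select $m\ge(z(B)-k\sqrt n)/k^4$ good nodes with pairwise disjoint sets $N_j$. In each fiber of $F$, a state with the fewest ones shows none of the selected patterns. Hence
\[
|\im F|\le2^n\big(1-2^{-k^2}\big)^m\le2^{\,n-2^{-k^2}m}\le2^{\,n-c_kz(B)+\sqrt n}.
\]
Lemma \ref{lemma:image} completes the proof.
\end{proof}

If each function has at most one XOR input, then $z(B)=n-\nu(B)$. For these networks, Theorems \ref{thm:upper} and \ref{thm:lower} agree up to the factor $c_k$ and the additive error terms.

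Let $f$ be a Boolean function of $k$ inputs, all relevant. An \emph{$f$-BN on $G\in\G$} is a BN in which every node applies $f$ to its $k$ in-neighbors, taken in some order. These are the classes of \cite[Example 4.5]{FWC}.

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Let $f$ be a Boolean function of $k$ inputs, all relevant.
\begin{enumerate}
\item[(a)] If $f$ has an XOR input, then for every $\eps>0$, almost all $G\in\G$ carry an $f$-BN $B$ with $\kappa_{\eps n}(B)\le\eps n$. This bound holds for every $f$-BN on $G$ in which each node supplies that input exactly once.
\item[(b)] If $f$ has no XOR input, then on almost all $G\in\G$, every $f$-BN $B$ satisfies $\kappa_0(B)\ge\kappa_{\eps_kn}(B)\ge\eps_kn$, where $\eps_k>0$ depends only on $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
By K\H{o}nig's theorem, the edges of $G$ split into $k$ matchings of size $n$. Using one of them for the XOR input gives $\nu(B)=n$, so (a) follows from Theorem \ref{thm:upper}. In case (b) we have $z(B)=n$. Choose $\eps_k>0$ with $H_2(\eps_k)+2\eps_k\le c_k$ and apply Theorem \ref{thm:lower}.
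\end{proof}

\begin{remark}
Neither part extends to all graphs. A disjoint union of complete directed graphs on $k\ge2$ nodes, with loops, carries an XOR network of rank $n/k$. By Lemma \ref{lemma:image}, this network violates the bound in (a) for small $\eps$. Conversely, \cite[Theorem 3.31]{FSAC} gives special $k$-regular graphs on which a threshold function, which has no XOR input, needs only $k$ control nodes.
\end{remark}

Finally, we show that $\kappa_{\delta n}$ cannot be replaced by $\kappa_0$ in Theorem \ref{thm:upper}. The network that we construct uses only some of the edges of $G$.

\begin{theorem}\label{thm:exact}
For every sufficiently large $k$, almost all $G\in\G$ carry a BN $B$ with $\nu(B)=n$ and $\kappa_0(B)\ge n/(6k)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lemma:regular}(a), the fraction of graphs having two sets of at least $n/13$ nodes with no edge from the first to the second is at most $(3\sqrt k)^n4^n(12/13)^{kn/13}$. For large $k$ this tends to $0$. Assume that $G$ has no such sets. In particular, for large $n$, every acyclic induced subgraph has at most $n/6$ nodes, as one sees by cutting a topological order in the middle.

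Take two edge-disjoint matchings of size $n$ in $G$, and write the first as $i\to\rho(i)$. Let $\Gamma(i)$ be the set of in-neighbors of $\rho(i)$ other than $i$. The second matching gives a permutation $\chi$ with $\chi(i)\in\Gamma(i)$, so $\chi$ has no fixed point. Taking alternate nodes along its cycles, we obtain a set $Q$ with $|Q|\ge n/3$ and $\chi(Q)\cap Q=\varnothing$. Define
\begin{equation}
f_{\rho(i)}(\mathbf{x})=
\begin{cases}
x_i\oplus\Big(x_{\chi(i)}\wedge\bigvee_{j\in\Gamma(i)\cap Q}x_j\Big), & i\in Q,\\
x_i, & i\notin Q.
\end{cases}
\end{equation}
Then $\nu(B)=n$.

Suppose that $|U|<n/(6k)$, and call $i$ active if $\rho(i)\notin U$. If $U$ renders $B$ exactly controllable, then by \cite[Theorem 4.3]{FWC} the system
\begin{equation}\label{eq:system}
f_{\rho(i)}(\mathbf{x})=y_i\qquad(i\text{ active})
\end{equation}
has a solution for every $\mathbf{y}$. We construct a $\mathbf{y}$ for which it has none.

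Call $i\in Q$ clean if $j$ and $\chi(j)$ are active for all $j\in(\{i\}\cup\Gamma(i))\cap Q$. An inactive index equals $j$ or $\chi(j)$ for at most one $j\in Q$, and each $j$ lies in exactly $k$ of the sets $\{i\}\cup\Gamma(i)$. So more than $n/6$ nodes are clean.

Draw an arc from $j$ to $i$ when both are clean and $j\in\Gamma(i)$. If these arcs formed no directed cycle, a topological order would give disjoint sets $X,Y$ of at least $n/13$ nodes with $\Gamma(i)\cap X=\varnothing$ for all $i\in Y$. Then $G$ would have no edge from $X$ to $\rho(Y)$, contrary to our assumption. So there is a cycle. Let $C$ be a shortest one. For $i\in C$, the set $\Gamma(i)\cap C$ consists of the predecessor $i^-$ of $i$ alone.

Put $y_{\chi(i)}=1$ for all $i\in C$, put $y_{i_0}=1$ for one $i_0\in C$, and set all other entries of $\mathbf{y}$ to $0$. Consider a solution of Eq.~(\ref{eq:system}) and a node $i\in C$. Then $x_{\chi(i)}=1$. For each $j\in(\Gamma(i)\cap Q)\setminus C$ we have $x_{\chi(j)}=0$, and hence $x_j=0$. The equation for $i$ therefore reads $x_i\oplus x_{i^-}=y_i$. Adding these equations around $C$ gives $0=1$, a contradiction.
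\end{proof}

\section{Conclusions}\label{section:conclusions}

On almost all regular graphs of fixed degree, a maximum matching of XOR edges bounds the number of nodes needed for approximate control, whatever the nonlinear terms are. Within this setting, the contrast between XOR and majority found in \cite{FWC} is part of a dichotomy for all Boolean functions, decided by the presence of a single XOR input. The upper bound rests on the fact that a typical wiring forces every network on it to have an almost fixed point.

Three questions remain open. The first is which nonlinear functions with an XOR input allow exact control from a fixed set of $o(n)$ nodes on typical graphs. The second is whether Corollary \ref{cor:fixed} holds for every sequence of $k$-regular graphs whose undirected girth tends to infinity. The third is when the control signals can be computed efficiently. Even the last time step amounts to approximately inverting a random local function of the kind that Goldreich proposed as one-way \cite{Goldreich}.

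\end{document}
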